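# Kendall's test versus Spearman's in linear models with arbitrary noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pitman's asymptotic relative efficiency (ARE) of Kendall's test of independence with respect to Spearman's is studied in linear regression and in Konijn's more general mixing model, with arbitrary continuous component distributions. It is shown that the ARE is at least $1$ whenever it exists, and that its possible values fill the interval $[1,9/4]$. If either component is unimodal, then even the lower ARE is at least $1$, and in regression the inequality $2\rho\le3\tau$ holds at every positive slope. For an integrable regressor, the ARE is found as an explicit function of the correlation dimension of the noise. Necessary and sufficient conditions are given for such a regressor to favor Kendall's test under every noise and, in the unimodal case, for the ARE to equal $1$.

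## 1. Introduction

Under independence, Kendall's statistic $T$ and Spearman's statistic $S$ are so close that the choice between the two tests may seem a matter of taste. Is there a natural class of alternatives in which one of them is systematically the better?

For smooth, nondegenerate alternatives there is not. Fredricks and Nelsen [5] showed, under smoothness conditions, that the ratio $\rho/\tau$ of the population coefficients tends to $3/2$ near independence. This amounts to $\mathsf{ARE}_{T,S}=1$. Pinelis [12] gave a necessary and sufficient condition for this equality. He also constructed mixtures of independence and complete dependence in which the ARE is $9/4$ or $\infty$, and observed that none of his mixtures favors $S$. However, those models were built for the purpose, and no general reason was offered for the ARE to fall on one side of $1$.

Here we consider the classical alternatives of Konijn [9], in the form
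$$X=\xi+c\theta\eta,\qquad Y=\eta+\theta\xi,\tag{1.1}$$
where $\xi$ and $\eta$ are independent random variables (r.v.'s) and $c\ge0$ is fixed. For $c=0$ this is linear regression, with regressor $\xi$ and noise $\eta$. In that case the usual efficacies of both tests contain the factor $\int f^2$, where $f$ is the density of $\eta$. So the usual calculation of the ARE gives $\infty/\infty$ already for $\chi^2_1$ noise, and it has no meaning for singular noise.

It will be shown that the irregular models (1.1) favor $T$. With no assumption beyond continuity of the distributions, the ARE is at least $1$ whenever it exists. In regression its value is determined by a fractal dimension $\gamma\in[0,1]$ of the noise. For a uniform regressor, for instance,
$$\mathsf{ARE}_{T,S}=\Big(\frac{\gamma+3}{2\gamma+2}\Big)^2 .$$
Spearman's test can be ahead only along subsequences of alternatives, and not even then if $\xi$ or $\eta$ is unimodal.

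The last fact rests on the inequality $2\rho\le3\tau$. Hutchinson and Lai [8] conjectured this inequality for stochastically increasing pairs, for which it is false in general; see [11, Chapter 5]. We prove it for a unimodal regressor with arbitrary additive noise. The inequality $\tau\le\rho$, which gives the upper bound $9/4$, is for $c=0$ a special case of a result of Capéraà and Genest [3].

In Section 2, $\tau$ and $\rho$ are expressed through the ranges of samples of sizes two and three.

Section 3 contains the main result, Theorem 3.1, and a characterization of the regressors that favor $T$ under every noise.

In Section 4, the ARE is related to the correlation dimension, and the case $\mathsf{ARE}_{T,S}=1$ is characterized.

Specific regressors and noises are treated in Section 5.

The proofs are collected in Section 6.

## 2. Kendall's and Spearman's coefficients in Konijn's model

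Throughout, $\xi$ and $\eta$ have continuous distribution functions. Let $(\xi_i,\eta_i)$ be independent copies of $(\xi,\eta)$, and define $(X_i,Y_i)$ by (1.1). The asymptotic means of $T$ and $S$ are
$$\tau(\theta)=\mathsf E\operatorname{sign}\big((X_1-X_2)(Y_1-Y_2)\big),\qquad 
\rho(\theta)=3\,\mathsf E\operatorname{sign}\big((X_1-X_3)(Y_1-Y_2)\big).$$

We use the notion of ARE from [12, Section 2], which prescribes no rate for $\theta\to0$. The asymptotic variances of $T$ and $S$ equal $4/9$ and $1$ at $\theta=0$. They are covariances of bounded functions of finitely many ranks, so they are continuous in $\theta$ by dominated convergence. Hence, by [12, Proposition 3.1], both statistics are asymptotically normal uniformly for $\theta$ near $0$. As will be seen, $\tau$ and $\rho$ have the sign of $\theta$ there.

Thus, for a given level and power, the ratio $n_S/n_T$ of the required sample sizes is asymptotic to
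$$e(\theta):=\frac94\,\frac{\tau(\theta)^2}{\rho(\theta)^2}.$$
Let $\underline{\mathsf{ARE}}$ and $\overline{\mathsf{ARE}}$ be the lower and upper limits of $e(\theta)$ as $\theta\to0$. When they coincide, their common value is $\mathsf{ARE}=\mathsf{ARE}_{T,S}$.

Let $R_2:=|\xi_1-\xi_2|$. Let $A$ and $B$ be the two spacings of the ordered sample $\xi_1,\xi_2,\xi_3$, so that its range is $R_3:=A+B$. Put
$$K(t):=\mathsf P(|\eta_1-\eta_2|\le t),\qquad t\ge0,$$
and, for $\theta\ge0$,
$$\tau_{\xi,\eta}(\theta):=\mathsf EK(\theta R_2),\qquad \rho_{\xi,\eta}(\theta):=\mathsf EK(\theta R_3).$$
Define $\tau_{\eta,\xi}$ and $\rho_{\eta,\xi}$ by interchanging the roles of $\xi$ and $\eta$.

**Proposition 2.1.** *If $c=0$, then $\tau(\theta)=\tau_{\xi,\eta}(\theta)$ and $\rho(\theta)=\rho_{\xi,\eta}(\theta)$ for all $\theta\ge0$. For any $c\ge0$,*
$$\begin{aligned}
\tau(\theta)&=\tau_{\xi,\eta}(\theta)+\tau_{\eta,\xi}(c\theta)&&\text{if }\theta\ge0,\ c\theta^2<1,\\
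\rho(\theta)&=\rho_{\xi,\eta}(\theta)+\rho_{\eta,\xi}(c\theta)+o(\tau(\theta))&&\text{as }\theta\downarrow0 .
\end{aligned}\tag{2.1}$$

Replacing $(\theta,\xi)$ by $(-\theta,-\xi)$ changes the signs of $\tau$ and $\rho$, while the four functions in (2.1) are unaffected by reflecting $\xi$. So it suffices to consider $\theta>0$.

The three pairwise distances among $\xi_1,\xi_2,\xi_3$ are $A$, $B$ and $A+B$. Therefore
$$3\tau_{\xi,\eta}(\theta)=\mathsf E\big[K(\theta A)+K(\theta B)\big]+\rho_{\xi,\eta}(\theta),\tag{2.2}$$
and
$$\Delta(\theta):=3\tau_{\xi,\eta}(\theta)-2\rho_{\xi,\eta}(\theta)=\mathsf E\big[K(\theta A)+K(\theta B)-K(\theta A+\theta B)\big].\tag{2.3}$$
The comparison of the two tests is thus a question of whether $K$ is subadditive on average. Pointwise subadditivity may fail, but the following substitute always holds.

**Proposition 2.2.** *For all $a,b>0$,*
$$K(a+b)\le 2K(a)+K(b).\tag{2.4}$$
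*Consequently, for all $s,t>0$ we have $K(t)>0$ and*
$$\tfrac13\min(s,1)\le \frac{K(st)}{K(t)}\le 2s+1.\tag{2.5}$$

This is a variant of the "123 theorem" of Alon and Yuster [1], which already contains (2.5). The proof uses ideas from [1] and [13]; see also [10].

By (2.5), with $\kappa:=\frac13\mathsf E\min(R_2,1)>0$,
$$\kappa K(\theta)\le\tau_{\xi,\eta}(\theta)\le(2\,\mathsf ER_2+1)K(\theta),\qquad K(\theta)\ge\tfrac13K(1)\min(\theta,1).\tag{2.6}$$

## 3. General bounds on the asymptotic relative efficiency

Call a r.v. *unimodal* if it has a density that is nondecreasing to the left of some point and nonincreasing to the right of it. The density need not be bounded or symmetric.

**Theorem 3.1.** *Consider model (1.1) with any $c\ge0$.*

(i) *One always has*
$$1\le\overline{\mathsf{ARE}}\le\tfrac94\qquad\text{and}\qquad\underline{\mathsf{ARE}}\ge\tfrac{25}{36}.$$
*In particular, $\mathsf{ARE}\in[1,\frac94]$ whenever it exists. Every value in this interval occurs, already for $c=0$.*

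(ii) *If at least one of $\xi$ and $\eta$ is unimodal, then $\underline{\mathsf{ARE}}\ge1$. If moreover $c=0$, then $2\rho(\theta)\le3\tau(\theta)$ for all $\theta>0$.*

No moments are assumed here. The constant $25/36$ is not claimed to be best possible.

The harder case of part (ii) is that of a unimodal regressor and an arbitrary noise. Let $\chi$ be the characteristic function of $\eta$. By Lévy's inversion formula,
$$K(t)=\lim_{L\to\infty}\frac2\pi\int_0^L\frac{\sin\omega t}{\omega}\,|\chi(\omega)|^2\,d\omega,\tag{3.1}$$
and the partial integrals are bounded uniformly in $L$ and $t$. So (2.3) gives
$$\Delta(\theta)=\lim_{L\to\infty}\frac2\pi\int_0^L\frac{J(\theta\omega)}{\omega}\,|\chi(\omega)|^2\,d\omega,\tag{3.2}$$
where
$$J(\omega):=\mathsf E\big[\sin\omega A+\sin\omega B-\sin\omega(A+B)\big].$$
The function $J$ is continuous and depends only on the law of $\xi$.

**Proposition 3.2.** *If $\xi$ is unimodal, then $J(\omega)>0$ for all $\omega>0$.*

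Nonnegativity of $J$ turns out to be necessary as well as sufficient.

**Theorem 3.3.** *Let $c=0$, and fix a regressor $\xi$ with $\mathsf E|\xi|<\infty$. The following statements are equivalent:*

(I) *$\underline{\mathsf{ARE}}\ge1$ for every bounded, absolutely continuous noise $\eta$;*

(II) *$2\rho(\theta)\le3\tau(\theta)$ for every noise $\eta$ and every $\theta>0$;*

(III) *$J(\omega)\ge0$ for all $\omega>0$.*

**Remark 3.4.** Condition (III) can fail for a mixture of two uniform distributions; see Section 5.3. So "unimodal" cannot be replaced by "bimodal" in Theorem 3.1(ii). In that example $\underline{\mathsf{ARE}}<1\le\overline{\mathsf{ARE}}$ for a suitable noise, so the ARE need not exist.

## 4. The ARE and the correlation dimension of the noise

The lower and upper correlation dimensions [6] of $\eta$ are
$$\gamma_-:=\liminf_{t\downarrow0}\frac{\ln K(t)}{\ln t},\qquad \gamma_+:=\limsup_{t\downarrow0}\frac{\ln K(t)}{\ln t}.$$
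By (2.6), $0\le\gamma_-\le\gamma_+\le1$. We say that $K$ is *regularly varying with index $\gamma$* if $K(st)/K(t)\to s^\gamma$ as $t\downarrow0$, for each $s>0$.

For $\mathsf E|\xi|<\infty$ and $\gamma\in[0,1]$, let
$$\Psi_\xi(\gamma):=\frac94\Big(\frac{\mathsf ER_2^\gamma}{\mathsf ER_3^\gamma}\Big)^2 .$$
As in (2.3), $3\,\mathsf ER_2^\gamma-2\,\mathsf ER_3^\gamma=\mathsf E[A^\gamma+B^\gamma-(A+B)^\gamma]$. Also $R_2\le R_3$, with strict inequality with positive probability. Hence
$$\Psi_\xi(0)=\tfrac94,\qquad \Psi_\xi(1)=1,\qquad 1<\Psi_\xi(\gamma)<\tfrac94\quad\text{for }0<\gamma<1 .$$

**Theorem 4.1.** *Let $c=0$ and $\mathsf E|\xi|<\infty$.*

(i) *For every $\gamma\in[\gamma_-,\gamma_+]$ one has $\underline{\mathsf{ARE}}\le\Psi_\xi(\gamma)\le\overline{\mathsf{ARE}}$.*

(ii) *If the ARE exists, then $\gamma_-=\gamma_+=:\gamma$ and $\mathsf{ARE}=\Psi_\xi(\gamma)$.*

(iii) *If $K$ is regularly varying with index $\gamma$, then the ARE exists and equals $\Psi_\xi(\gamma)$.*

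Nothing is assumed about $K$ in (ii): the existence of the ARE forces the existence of the dimension. This is in the spirit of the Mercerian theorems of [2, Chapter 5].

Next, let $M(L):=\int_0^L|\chi(\omega)|^2\,d\omega$.

**Theorem 4.2.** *Let $c=0$, and let $\xi$ be unimodal with $\mathsf E|\xi|<\infty$. The following statements are equivalent:*

(I) *$\mathsf{ARE}=1$;*

(II) *$K(2t)/K(t)\to2$ as $t\downarrow0$;*

(III) *$M(2L)/M(L)\to1$ as $L\to\infty$.*

*Without unimodality, one still has* (II)$\iff$(III)$\implies$(I).

The classical assumption $\int f^2<\infty$ says that $M$ is bounded. By Theorem 4.2, the exact requirement is that $M$ be slowly varying. This is what the condition of [12, Theorem 3.2] becomes in such regression models.

Two tools will be used repeatedly. First, integrating (3.1) gives
$$K_1(t):=\int_0^tK(s)\,ds=\frac{t^2}\pi\int_0^\infty k(\omega t)\,dM(\omega),\qquad k(x):=\frac{2(1-\cos x)}{x^2},\tag{4.1}$$
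with $k(0)=1$. Note that $k\ge2/3$ on $[-1,1]$.

Second, we use the monotone density theorem [2, Section 1.7.3]: if $u$ is monotone and $\int_0^tu$ is regularly varying at $0$ with index $r>0$, then $u$ is regularly varying with index $r-1$.

**Remark 4.3.** Suppose that $\xi$ has a bounded density and that $\xi$ and $\eta$ are integrable. Then $\underline{\mathsf{ARE}}$ and $\overline{\mathsf{ARE}}$ do not depend on $c$, so Theorems 4.1 and 4.2 hold for all $c\ge0$.

Indeed, for $c>0$ the second terms in (2.1) are $O(\theta)$, and $\rho_{\eta,\xi}/\tau_{\eta,\xi}\to3/2$ by Theorem 4.2. If $M$ is bounded, then also $\rho_{\xi,\eta}/\tau_{\xi,\eta}\to3/2$. If $M$ is unbounded, then $K(t)/t\ge K_1(t)/t^2\to\infty$ by (4.1), so the second terms are negligible by (2.6).

## 5. $\mathsf{ARE}_{T,S}$ for specific regressors and noises

In this section $c=0$.

### 5.1. Some unimodal regressors

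Let $\xi$ be **uniform** on $[0,1]$. Then $R_2$ and $R_3$ have densities $2(1-s)$ and $6s(1-s)$, whence
$$\Psi_\xi(\gamma)=\Big(\frac{\gamma+3}{2\gamma+2}\Big)^2 .$$

For this regressor *the ARE exists if and only if $K$ is regularly varying*. To see the necessity, put $K_{j+1}(t):=\int_0^tK_j$. Then $\tau(\theta)=2K_2(\theta)/\theta^2$ and $\rho(\theta)=3\tau(\theta)-12K_3(\theta)/\theta^3$, so
$$\frac{\theta K_3'(\theta)}{K_3(\theta)}=\frac6{3-\rho(\theta)/\tau(\theta)}.$$
If the ARE exists, the right side tends to some $r\in[3,4]$. Integration shows that $K_3$ is regularly varying with index $r$. Three applications of the monotone density theorem then give the regular variation of $K$.

Let $\xi$ be **standard exponential**. Then $R_2$ and $R_3$ have densities $e^{-s}$ and $2e^{-s}-2e^{-2s}$, so
$$\rho(\theta)=2\tau(\theta)-\tau(\theta/2),\qquad \Psi_\xi(\gamma)=\Big(\frac3{4-2^{1-\gamma}}\Big)^2.\tag{5.1}$$

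Let $\xi$ be **normal**. The projection of $(\xi_1,\xi_2,\xi_3)$ onto the plane $x_1+x_2+x_3=0$ is isotropic. In suitable polar coordinates $(r,\varphi)$ in that plane, the three pairwise distances are $\sqrt2\,r|\cos(\varphi-j\pi/3)|$ for $j=0,1,2$. Hence
$$\Psi_\xi(\gamma)=\frac14\bigg(\frac{\int_0^{\pi/2}\cos^\gamma\varphi\,d\varphi}{\int_0^{\pi/6}\cos^\gamma\varphi\,d\varphi}\bigg)^2 .$$

### 5.2. Noises of every dimension

Let $\mathsf E|\xi|<\infty$, and let $\eta$ have the **gamma distribution** with shape $\alpha$ and unit scale, so that $|\chi(\omega)|^2=(1+\omega^2)^{-\alpha}$. If $\alpha\ge\frac12$, then $\mathsf{ARE}=1$ by Theorem 4.2. Up to scale, this includes $\chi_1^2$ noise. If $\alpha<\frac12$, then (4.1) gives
$$K_1(t)\sim\frac{t^{1+2\alpha}}\pi\int_0^\infty k(x)x^{-2\alpha}\,dx .$$
So $K$ is regularly varying with index $2\alpha$, and $\mathsf{ARE}=\Psi_\xi(2\alpha)>1$. For example, a uniform regressor and $\alpha=\frac14$ give $\mathsf{ARE}=49/36$.

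Next, let $\eta$ have the **logarithmic** distribution function $H(t)=2/\ln(1/t)$ on $(0,e^{-2}]$. Its density $f(t)=2/(t\ln^2t)$ is decreasing there. We have $K(t)\ge H(t)^2$, whereas
$$K(2t)-K(t)\le2t\,\mathsf Ef(\eta+t)\le2tf(t)H(\sqrt t)+2tf(\sqrt t)=O(|\ln t|^{-3}).$$
So $K(2t)/K(t)\to1$. Being monotone, $K$ is then regularly varying with index $0$, and $\mathsf{ARE}=9/4$.

Since $\Psi_\xi$ is continuous, these examples realize all of $[1,\frac94]$.

For a singular example, take the **biased coin** noise $\eta=\sum_{j\ge1}2^{-j}b_j$, where the $b_j$ are independent Bernoulli$(q)$ r.v.'s with $0<q<1$. Put $v:=q(1-q)$ and $w:=1-2v$, so that $w>v$. Conditioning on the first digits gives
$$0\le K(t/2)-wK(t)\le\mathsf P(\eta\le t)\,\mathsf P(\eta\ge1-t).$$
For $2^{-n-1}<t\le2^{-n}$ the right side is at most $v^n$, while $K(t)\ge w^{n+1}$. So $K(t/2)/K(t)\to w$. By (2.5), (2.6) and dominated convergence, $\tau(\theta/2)/\tau(\theta)\to w$. For the exponential regressor, (5.1) now yields
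$$\mathsf{ARE}=\Big(\frac3{2+4q(1-q)}\Big)^2 .$$

### 5.3. A bimodal regressor

For real $x,y,z$ whose two spacings are $a$ and $b$, put
$$h(x,y,z):=\sin a+\sin b-\sin(a+b).\tag{5.2}$$
Thus $J(\omega)=\mathsf Eh(\omega\xi_1,\omega\xi_2,\omega\xi_3)$. The function $h$ is continuous, symmetric, and invariant under translations and reflections of the line. Also $|h|\le3$, and $h=0$ when two arguments coincide.

Direct integration gives
$$\iint_{[\pi,3\pi]^2}h(0,y,z)\,dy\,dz=2\iint_{-\pi<y<z<\pi}\big(\sin y+\sin(z-y)-\sin z\big)\,dy\,dz=-4\pi .$$
Let the law of $\xi$ be $\frac45\,\mathcal U[-\varepsilon,\varepsilon]+\frac15\,\mathcal U[\pi,3\pi]$, where $\mathcal U$ denotes the uniform distribution. Then
$$\lim_{\varepsilon\downarrow0}J(1)\le3\cdot\frac45\cdot\frac1{25}\cdot\Big(-\frac1\pi\Big)+\frac3{125}<0 .$$
So condition (III) of Theorem 3.3 fails for small $\varepsilon$.

## 6. Proofs

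**Proof of Proposition 2.1.** Let $c=0$, and extend $K$ to an odd function. Since $\eta_1-\eta_2$ is symmetric and has no atoms, $\mathsf E\operatorname{sign}(t+\eta_1-\eta_2)=K(t)$ for all real $t$. Conditioning on the $\xi_i$, we get $\tau(\theta)=\mathsf EK(\theta R_2)$ and
$$\begin{aligned}
\rho(\theta)&=3\,\mathsf E\,K\big(\theta(\xi_1-\xi_2)\big)\operatorname{sign}(\xi_1-\xi_3)\\
&=\tfrac32\,\mathsf E\,K\big(\theta(\xi_1-\xi_2)\big)\big[\operatorname{sign}(\xi_1-\xi_3)-\operatorname{sign}(\xi_2-\xi_3)\big]\\
&=3\,\mathsf E\,K(\theta R_3)\,\mathsf I\{\xi_3\text{ lies between }\xi_1\text{ and }\xi_2\}=\mathsf EK(\theta R_3).
\end{aligned}$$

Now let $c>0$. Write $s_j,s_j^\circ,t_j,t_j^\circ$ for the signs of $X_1-X_j$, $\xi_1-\xi_j$, $Y_1-Y_j$, $\eta_1-\eta_j$, respectively. Then
$$s_jt_2=s_j^\circ t_2+s_jt_2^\circ-s_j^\circ t_2^\circ+(s_j-s_j^\circ)(t_2-t_2^\circ).$$
Take expectations, with $j=2$ for $\tau$ and $j=3$ for $\rho/3$. By the case $c=0$, the first two terms produce the two main terms in (2.1). The third term has mean zero. The fourth is at most $4$ in absolute value and vanishes outside $E_j\cap F$, where
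$$E_j:=\{|\xi_1-\xi_j|\le c\theta|\eta_1-\eta_j|\},\qquad F:=\{|\eta_1-\eta_2|\le\theta|\xi_1-\xi_2|\}.$$
If $c\theta^2<1$, then $\mathsf P(E_2\cap F)=0$. This proves the formula for $\tau$.

Given $(\xi_1,\eta_1)=(x,y)$, the events $E_3$ and $F$ are independent. Let $u(x,y)$ and $v(x,y)$ be their conditional probabilities. Since $\mathsf P(E_3)+\mathsf P(F)=\tau(\theta)$,
$$\mathsf P(E_3\cap F)\le\tau(\theta)\,\sup_{x,y}\min(u,v).$$
It remains to show that the supremum tends to $0$ as $\theta\downarrow0$.

Fix $\delta>0$, and choose $L>0$ such that $(\xi,\eta)\in[-L,L]^2$ with probability at least $1-\delta$. Let $m:=\max(|x|,|y|)$. There are three cases.

- If $m\le2L$, then $v\le\delta+\sup_z\mathsf P(|\eta-z|\le3L\theta)$. This is at most $2\delta$ for small $\theta$, by uniform continuity of the distribution function.
- If $|y|=m>2L$ and $(\xi_2,\eta_2)\in[-L,L]^2$, then $|y-\eta_2|>m/2$ and $|x-\xi_2|<3m/2$. So $v\le\delta$ once $\theta\le1/3$.
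- If $|x|=m>2L$, then likewise $u\le\delta$ once $c\theta\le1/3$. ∎

**Proof of Proposition 2.2.** Let
$$\phi(x,y):=2\,\mathsf I\{|x-y|\le a\}-\mathsf I\{b<|x-y|\le a+b\}.$$
Given reals $x_1,\dots,x_n$, let the probability vector $(p_i)$ minimize $\sum_{i,j}p_ip_j\phi(x_i,x_j)$. The sums $\sum_jp_j\phi(x_i,x_j)$ are then the same for all $i$ with $p_i>0$, and hence equal the minimum.

Place mass $p_j$ at $x_j$. Among the $i$ with $p_i>0$, choose one for which the mass $m$ of $[x_i-a,x_i+a]$ is largest. An interval of length $a$ with positive mass lies in some $[x_j-a,x_j+a]$ with $p_j>0$, so its mass is at most $m$. The set $\{y:b<|x_i-y|\le a+b\}$ consists of two intervals of length $a$. So the minimum is at least $2m-2m=0$.

In particular, $\sum_{i,j\le n}\phi(\eta_i,\eta_j)\ge0$. Taking expectations, dividing by $n^2$ and letting $n\to\infty$, we get (2.4).

By induction, $K(nt)\le(2n-1)K(t)$. This gives $K(t)>0$ and the upper bound in (2.5). The lower bound is trivial for $s\ge1$. For $s<1$ it follows from $K(t)\le(2/s+1)K(st)$. ∎

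**Proof of Proposition 3.2.** Since $\omega\xi$ is unimodal, we may take $\omega=1$. The density of $\xi$ is a.e. equal to $\int_0^\infty\mathsf I\{x\in I_u\}\,du$, where the level sets $I_u$ are nested bounded intervals. Recall that $h$ in (5.2) is bounded and symmetric. So it suffices to show that
$$\int_{I\times I'\times I''}h>0$$
for all nondegenerate bounded intervals $I\subseteq I'\subseteq I''$.

Fix the first argument of $h$ in the interior of $I$, and translate it to $0$. Split $I'$ at $0$, and use reflection for its negative part. It is then enough to prove that
$$\int_0^b\!\int_{-d'}^{d}h(0,y,z)\,dz\,dy>0\qquad\text{whenever }0<b\le d\text{ and }d'\ge0.\tag{6.1}$$

Let $p(x):=x-\sin x$, so that $p'(x)=1-\cos x$ and $p''(x)=\sin x$. The addition formulas give
$$\begin{aligned}
h(0,y,-z)&=p''(y)p'(z)+p'(y)p''(z)&&\text{for }y,z>0,\\
h(0,y,z)&=p''(y)p'(z)-p'(y)p''(z)&&\text{for }0<y<z.
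\end{aligned}$$
By the first formula, the range $z<0$ contributes $p'(b)p(d')+p(b)p'(d')\ge0$ to (6.1). By the second formula and the symmetry of $h$, the range $0<z<d$ contributes
$$Q:=Q_0+p'(b)p(d)-p(b)p'(d),$$
where the square $[0,b]^2$ accounts for
$$Q_0:=2\int_0^b(p'^2-pp'')=6p(b)-2bp'(b).$$
We show that $Q>0$.

*Case $b\le\pi$.* For $0<z\le\pi$,
$$(p'^2-pp'')(z)=2\sin\tfrac z2\,\big(2\sin\tfrac z2-z\cos\tfrac z2\big)>0 .$$
So $Q_0>0$, and $\ell:=p'/p$ decreases on $(0,\pi]$. For $z\ge\pi$ we have $\ell(z)\le2/\pi=\ell(\pi)$. Hence $\ell(d)\le\ell(b)$, and $Q\ge Q_0>0$.

*Case $b>\pi$.* Using $p(d)\ge p(b)$ and $0\le p'\le2$, we get
$$Q\ge4p(b)-p'(b)(b+\sin b)\ge2b-6\sin b>0.\qquad∎$$

**Proof of Theorem 3.1.** (i) Clearly $\tau_{\xi,\eta}\le\rho_{\xi,\eta}$. Averaging (2.4) with the same inequality for $(b,a)$ gives $K(a+b)\le\frac32(K(a)+K(b))$. So, by (2.2), $\rho_{\xi,\eta}\le\frac32(3\tau_{\xi,\eta}-\rho_{\xi,\eta})$, that is, $\rho_{\xi,\eta}\le\frac95\tau_{\xi,\eta}$. The same bounds hold with $\xi$ and $\eta$ interchanged. By (2.1),
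$$\tfrac{25}{36}\le\underline{\mathsf{ARE}}\le\overline{\mathsf{ARE}}\le\tfrac94 .$$

To prove $\overline{\mathsf{ARE}}\ge1$, we average over the slope. The function $N(t):=\int_t^\infty K(s)s^{-2}\,ds$ is decreasing. By (2.3) and Fubini's theorem, for every $u>0$,
$$\int_u^\infty\frac{\Delta(\theta)}{\theta^2}\,d\theta=\mathsf E\big[AN(uA)+BN(uB)-(A+B)N(uA+uB)\big]\ge0 .$$
Applying this also with $\xi$ and $\eta$ interchanged, we see that the bounded function
$$\Delta^*(\theta):=\Delta(\theta)+3\tau_{\eta,\xi}(c\theta)-2\rho_{\eta,\xi}(c\theta)$$
satisfies
$$\int_u^\infty\frac{\Delta^*(\theta)}{\theta^2}\,d\theta\ge0\qquad\text{for all }u>0.\tag{6.2}$$

Suppose that $\overline{\mathsf{ARE}}<1$. By (2.1) and (2.6), there are $\delta,\delta'>0$ such that $\Delta^*(\theta)\le-\delta\tau(\theta)\le-\delta'\theta$ for all small $\theta$. Then the integral in (6.2) tends to $-\infty$ as $u\downarrow0$, a contradiction.

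All values in $[1,\frac94]$ were realized in Section 5.2. That argument uses Theorems 4.1 and 4.2, whose proofs below do not rely on the present theorem.

(ii) By Proposition 2.1, it suffices to show that $\Delta\ge0$ if either r.v. is unimodal. Indeed, this statement then applies to both pairs $(\xi,\eta)$ and $(\eta,\xi)$.

If $\xi$ is unimodal, use (3.2) and Proposition 3.2.

If $\eta$ is unimodal, then so is $\eta_1-\eta_2$, as noted in [7]. To see this, let $I_u$ be the level intervals of the density of $\eta$. The density of $\eta_1-\eta_2$ at $t$ is $\iint|I_u\cap(I_v+t)|\,du\,dv$, and for nested intervals the integrand is nonincreasing in $t\ge0$. So $K$ is concave on $[0,\infty)$ with $K(0)=0$. Hence $K$ is subadditive, and $\Delta\ge0$ by (2.3). ∎

**Proof of Theorem 3.3.** The implication (III)$\implies$(II) follows from (3.2), and (II)$\implies$(I) is immediate. Suppose that $J(\omega)<0$ for some $\omega>0$. We construct a noise that detects this frequency along a sequence of slopes.

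For $n\ge1$, let $\zeta_n$ have the density $1+\cos2\pi nx$ on $[0,1]$. Let $(w_n)_{n\ge1}$ be the probability vector proportional to $(2^{-4^n})_{n\ge1}$. Let the law of $\eta$ be the mixture of the laws of $w_n^3\zeta_n$, with weights $w_n$. This noise is bounded and absolutely continuous. Put
$$\theta_n:=\frac{\omega w_n^3}{2\pi n},\qquad v_n:=\frac{w_n^2}{\pi n}.$$
Split $K(\theta_nt)$ according to the indices of the components from which $\eta_1$ and $\eta_2$ are drawn.

*Both indices equal $n$.* The density of the difference of two independent copies of $\zeta_n$ is at most $2$. At $u\in[0,1]$ it differs from $1+\frac12\cos2\pi nu$ by at most $4u$. So this contribution is at most $2\omega t\,v_n$, and for fixed $t$ it equals $v_n\big(\omega t+\frac12\sin\omega t+o(1)\big)$.

*Some index exceeds $n$.* This contribution is at most $2\sum_{j>n}w_j=O(w_n^4)=o(v_n)$.

*Some index is less than $n$.* The first $n-1$ weighted components have total density at most $2\sum_{j<n}w_j^{-2}=O(w_n^{-1/2})$. So this contribution is $O(\theta_nt\,w_n^{-1/2})=t\cdot o(v_n)$.

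Thus $K(\theta_nt)/v_n\to\omega t+\frac12\sin\omega t$, and $K(\theta_nt)/v_n\le C(1+t)$ with $C$ independent of $n$ and $t$. By dominated convergence,
$$\frac{\Delta(\theta_n)}{\tau(\theta_n)}\longrightarrow\frac{J(\omega)}{\mathsf E(2\omega R_2+\sin\omega R_2)}<0 .$$
So $\underline{\mathsf{ARE}}<1$, and (I) fails. ∎

The proof of Theorem 4.1 is based on the following lemma.

**Lemma 6.1.** *Let $\nu$ be a finite signed measure on $(0,\infty)$ with $\int s\,|\nu|(ds)<\infty$, and let $\Phi(\theta):=\int K(\theta s)\,\nu(ds)/K(\theta)$. Then, for every $\gamma\in[\gamma_-,\gamma_+]$,*
$$\liminf_{\theta\downarrow0}\Phi(\theta)\le\int s^\gamma\,\nu(ds).$$

**Proof.** By (2.5), $\Phi$ is bounded. Restricting $\nu$ to $[1/L,L]$ changes each side by at most the integral of $2s+1$ with respect to $|\nu|$ over the complement. So we may assume that $\nu$ is supported on $[1/L,L]$ for some $L>1$.

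Take $\delta\in(0,1)$, and put
$$\beta:=\gamma+\delta,\qquad V(u):=\int_u^1K(t)\,t^{-\beta-1}\,dt .$$
Since $\gamma\ge\gamma_-$, there are arbitrarily small $u$ with $K(u)\ge u^{\gamma+\delta/2}$. Also $V(u)\ge K(u)(u^{-\beta}-1)/\beta$, and $V$ is monotone. So $V(u)\to\infty$ as $u\downarrow0$.

We claim that there is a sequence $u_n\downarrow0$ with
$$K(u_n)\,u_n^{-\beta}\le2\delta V(u_n).\tag{6.3}$$
Otherwise $-uV'(u)=K(u)u^{-\beta}>2\delta V(u)$ for all small $u$. Integration gives $V(u)\ge c_1u^{-2\delta}$ for some $c_1>0$. Then $K(u)\ge2\delta c_1u^{\gamma-\delta}$ for all small $u$, which contradicts $\gamma\le\gamma_+$.

For $s\in[1/L,L]$, a change of variable and (2.5) give
$$\int_u^1K(\theta s)\,\theta^{-\beta-1}\,d\theta=s^\beta\int_{us}^{s}K(t)\,t^{-\beta-1}\,dt=s^\beta V(u)+O\big(1+K(u)u^{-\beta}\big),$$
where the implied constant depends only on $L$.

Let $\mu_n$ be the probability measure on $[u_n,1]$ with density $K(\theta)\theta^{-\beta-1}/V(u_n)$. By the last display and (6.3),
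$$\int\Phi\,d\mu_n\le\int s^\beta\,\nu(ds)+C\delta+o(1),$$
with $C$ independent of $\delta$ and $n$. Since $V(u_n)\to\infty$, the measures $\mu_n$ concentrate at $0$. Therefore
$$\liminf_{\theta\downarrow0}\Phi(\theta)\le\int s^{\gamma+\delta}\,\nu(ds)+C\delta .$$
It remains to let $\delta\downarrow0$. ∎

**Proof of Theorem 4.1.** (i) Let $r:=\mathsf ER_3^\gamma/\mathsf ER_2^\gamma$, and let $\nu$ be the law of $R_3$ minus $r$ times the law of $R_2$. Then $\int s^\gamma\,\nu(ds)=0$ and $\Phi=(\rho-r\tau)/K$. By (2.6), $\tau/K$ lies between two positive constants. So Lemma 6.1, applied to $\nu$ and to $-\nu$, gives
$$\liminf_{\theta\downarrow0}\rho/\tau\le r\le\limsup_{\theta\downarrow0}\rho/\tau,$$
which is (i).

(ii) If the ARE exists, then by (i) the function $\Psi_\xi$ equals it on $[\gamma_-,\gamma_+]$. But $\Psi_\xi$ is continuous on $[0,1]$ and real-analytic on $(0,1)$, and $\Psi_\xi(0)\ne\Psi_\xi(1)$. So it is not constant on any nondegenerate interval, and $\gamma_-=\gamma_+$.

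(iii) By (2.5) and dominated convergence, $\tau(\theta)/K(\theta)\to\mathsf ER_2^\gamma$ and $\rho(\theta)/K(\theta)\to\mathsf ER_3^\gamma$. ∎

**Proof of Theorem 4.2.** We start with a standard estimate for concentration functions (cf. [4]):
$$M(1/t)\ge\int_0^{1/t}(1-\omega t)\,dM(\omega)=\frac1{2t}\,\mathsf E\,k\Big(\frac{\eta_1-\eta_2}t\Big)\ge\frac{K(t)}{3t}.\tag{6.4}$$

(II)$\implies$(III). Condition (II) gives $K_1(2t)=2\int_0^tK(2s)\,ds\sim4K_1(t)$. By (4.1), for an absolute constant $c_2>0$,
$$4K_1(t)-K_1(2t)=\frac4\pi\int_0^\infty\frac{(1-\cos\omega t)^2}{\omega^2}\,dM(\omega)\ge c_2t^2\big(M(2/t)-M(1/t)\big).$$
By (6.4), $K_1(t)\le tK(t)\le3t^2M(1/t)$. So (III) follows.

(III)$\implies$(II) and (I). Since $M$ is monotone, (III) gives $M(x/t)/M(1/t)\to1$ as $t\downarrow0$, for every $x>0$. As $k$ is continuous and $k(0)=1$, it follows that, for each natural $m$,
$$\int_0^{2^m/t}k(\omega t)\,dM(\omega)\sim M(1/t).$$
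Also $k(x)\le4/x^2$, and $M(2L)\le2M(L)$ for large $L$. So, for small $t$,
$$\int_{2^m/t}^\infty k(\omega t)\,dM(\omega)\le M(1/t)\sum_{j\ge m}4^{1-j}\,2^{j+1}=2^{4-m}M(1/t).$$
Hence $K_1(t)\sim t^2M(1/t)/\pi$, which is regularly varying with index $2$. By the monotone density theorem, $K$ is regularly varying with index $1$. This gives (II), and it gives (I) by Theorem 4.1(iii).

(I)$\implies$(III). This is the only step that uses unimodality. By Proposition 3.2, $J$ is positive on $(0,\infty)$, and so $j_0:=\min_{[1,2]}J>0$. By (3.2),
$$\Delta(\theta)\ge\frac{j_0}\pi\,\theta\,\big(M(2/\theta)-M(1/\theta)\big).$$
By (2.6) and (6.4), $\tau(\theta)=O\big(\theta M(1/\theta)\big)$. Condition (I) means that $\Delta(\theta)=o(\tau(\theta))$, so (III) follows. ∎

## References

[1] N. Alon and R. Yuster. The 123 theorem and its extensions. *J. Combin. Theory Ser. A* 72 (1995), 322–331.

[2] N. H. Bingham, C. M. Goldie and J. L. Teugels. *Regular Variation.* Cambridge University Press, 1987.

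[3] P. Capéraà and C. Genest. Spearman's $\rho$ is larger than Kendall's $\tau$ for positively dependent random variables. *J. Nonparametr. Statist.* 2 (1993), 183–194.

[4] C. G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9 (1968), 290–308.

[5] G. A. Fredricks and R. B. Nelsen. On the relationship between Spearman's rho and Kendall's tau for pairs of continuous random variables. *J. Statist. Plann. Inference* 137 (2007), 2143–2150.

[6] P. Grassberger and I. Procaccia. Measuring the strangeness of strange attractors. *Physica D* 9 (1983), 189–208.

[7] J. L. Hodges, Jr. and E. L. Lehmann. Matching in paired comparisons. *Ann. Math. Statist.* 25 (1954), 787–791.

[8] T. P. Hutchinson and C. D. Lai. *Continuous Bivariate Distributions, Emphasising Applications.* Rumsby, Adelaide, 1990.

[9] H. S. Konijn. On the power of certain tests for independence in bivariate populations. *Ann. Math. Statist.* 27 (1956), 300–323.

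[10] J. Li and M. Madiman. A combinatorial approach to small ball inequalities for sums and differences. arXiv:1601.03927.

[11] R. B. Nelsen. *An Introduction to Copulas*, 2nd ed. Springer, 2006.

[12] I. Pinelis. Asymptotic relative efficiency of the Kendall and Spearman correlation statistics. arXiv:2208.01790.

[13] R. Siegmund-Schultze and H. von Weizsäcker. Level crossing probabilities I: One-dimensional random walks and symmetrization. *Adv. Math.* 208 (2007), 672–679.
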